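# Exact Recommendation with an Optimal Number of Choice Queries over Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A single noiseless choice query is worth at most as much as an optimal recommendation set of the same size. We ask how many queries are needed to obtain the value of the entire catalog, that is, to find the user's best product exactly. We assume linear utility and allow the options of a query to be lotteries over feasible products. For every set of configurations of n binary attributes, we construct a deterministic policy that finds the best one with O(n log n) noiseless pairwise comparisons, for all real utility weights. This is optimal in the worst case, and the best earlier general bounds known to us are nearly quadratic. With attribute values in {0,…,M} and k options per query, the worst-case number is Θ(n log(nM)/log k) for large n and 2 ≤ k ≤ (nM)^{1/10}. The theorem also yields linear decision trees of depth O(n log n) for 3SUM and O(n²) for subset sum. All bounds count queries, and we do not claim that the queries can be computed efficiently.

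## 1 Introduction

A recommender system for configurable products may have exponentially many items to offer, while a user will answer only a few questions. A natural question is the *choice query*, which asks for the best of k options. Viappiani and Boutilier [18] showed that, with noiseless responses, a set of k products maximizing the expected utility of the user's selection is also a myopically optimal query. This settles the value of one query. Elicitation is sequential, however [3, 4], and trees of such queries need not be optimal among all trees of k-response questions [6].

In this paper we determine how long an interview must be, in the worst case, before it is worth as much as displaying every product. With n binary attributes the best product can be named in n bits, so one might hope for about n comparisons. The obstacle is precision. The best products may differ in utility by an exponentially small amount, and methods that estimate every weight, such as that of Nanongkai et al. [17], pay for each additional bit of precision in each attribute.

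The known exact methods are nearly quadratic. Cohen-Addad et al. [5], building on the inference dimension of Kane et al. [14], optimize over any X ⊆ {0,1}ⁿ with O(n log²n log|X|) comparisons. Their comparisons involve only actual products. We also allow lotteries over products, as in standard gamble elicitation [3, 4]. A comparison can then test any homogeneous linear inequality in the relevant weights, and a policy is a linear decision tree. For this stronger model, the general bounds we know come from point location in hyperplane arrangements [11, 13, 16], and the best of them are also Õ(n²).

We show that the answer with lotteries is Θ(n log n). The proof has two parts. First, for any catalog there are only 2^{O(n log n)} *types* of user, where a type determines relative utilities approximately at every scale of distance from the optimum. Second, a constant number of queries makes constant-factor progress in a weighted count of the types, amortized over the interview. The policy guesses the digits of the weights that most remaining types share, and verifies only a few inequalities per guess.

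Several ingredients have antecedents. Halving a set of hypotheses is classical [10, 15]. Counting faces of 0/1 polytopes by volume is a known device [20]. Separating numbers at large gaps in magnitude recalls Frank and Tardos [9]. Our rescaling steps resemble those of the ellipsoid method, with a lattice potential in the spirit of Jiang [12]. Backtracking from wrong guesses is modeled on noisy search [8].

Section 2 gives the model and the main theorem. Section 3 introduces types, and Section 4 describes the policy. Section 5 treats lower bounds, response noise and linear decision trees. Proofs are in the appendix.

## 2 Background: Recommendation Sets and Query Policies

A *catalog* is a nonempty set X ⊆ {0,…,M}ⁿ, with M ≥ 1. Product x has utility u(x;w) = w·x, where w ∈ ℝⁿ is unknown. A lottery is valued by its expected utility, so we identify it with a point of K = conv X. Each such point is the mean of a lottery over at most n+1 products.

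A *choice query* offers at most k ≥ 2 lotteries. A noiseless user selects one of maximum utility, breaking ties arbitrarily. A *policy* asks queries adaptively and then recommends a product. It is *exact* if this product is optimal for every w and every way of breaking ties.

Given a belief θ over w, the expected utility of selection from a recommendation set S ⊆ X is EUS(S;θ) = E_θ max_{x∈S} w·x [18]. A deterministic policy with T queries has at most k^T possible recommendations, so its expected utility is at most the best EUS of a set of that size. In particular, lotteries do not improve a single query. Our main result goes in the other direction.

**Theorem 1** *For every catalog X ⊆ {0,…,M}ⁿ and every k ≥ 2, there is an exact deterministic policy that asks*

$$O\!\left(n+\frac{n\log (nM)}{\log k}\right)$$

*noiseless choice queries, each offering at most k lotteries over X. The implied constant is absolute.*

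Applied to any S ⊆ X, the theorem gives one policy that attains EUS(S;θ) under all beliefs simultaneously. With S = X, it attains the expected value of perfect information.

We may assume that K is full-dimensional and n ≥ 1. Otherwise X is a single point, or we keep a minimal set of coordinates that determines the others on the affine hull of X.

The system maintains a nonempty open convex cone C whose closure contains the true w. Initially C = ℝⁿ. A *menu* is any finite set of vectors in ℝⁿ, and it is *planar* if it lies in an affine plane.

**Observation 1** *Given a menu of m vectors, at most ⌈(m−1)/(k−1)⌉ queries suffice to replace C by a nonempty open convex subcone, with the true w in its closure, on which one known vector v of the menu maximizes w·v.*

We call this *presenting* the menu. Presenting {v,0}, with v ≠ 0, either confirms w·v > 0 throughout the new cone or excludes it throughout.

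Throughout the construction we use

$$N=15\,nMk,\qquad \rho=\frac1{15k}.$$

Thus N ≥ 30, ρ ≥ 1/N and 3n+1 < N. Norms are Euclidean, and dir(z) = z/‖z‖.

## 3 Utility Types

Call w *generic* if it has a unique optimal product. Generic vectors are dense in ℝⁿ. For Y ⊆ X, let osc_Y(w) = max_{x,x'∈Y} w·(x−x').

**Lemma 1** *The generic vectors can be partitioned into N^{O(n)} types. All vectors of a type τ have the same optimal product x_τ. Moreover, for all w,w' ∈ τ and every Y ⊆ X containing x_τ, there is c > 0 with*

$$\operatorname{osc}_Y(w-cw')\le N^{-24}\operatorname{osc}_Y(w). \tag{1}$$

The error in (1) is relative to the variation on Y, however small that variation is. One description of O(n log N) bits therefore stays accurate as we narrow down the candidates.

We next show how to query types. A linear map Z from ℝⁿ to a space of dimension at most n+1 *resolves* τ if it is nonzero at every point of τ∩C and the directions dir(Zw), for w ∈ τ∩C, have diameter at most N⁻¹³. A set of resolved types is a *Z-cluster* if all of their directions together have diameter at most 3N⁻⁷.

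**Lemma 2** *Consider types that meet C, are resolved by Z, and carry positive weights with total Ω. There is a planar menu of at most 30k+3 vectors such that, after any response, the types still meeting C consist of a Z-cluster, possibly empty, and a remainder of weight at most 2ρΩ.*

So one menu removes almost all the weight, apart from types that agree closely at the current scale. For those types we must change the scale.

## 4 An Exact Query Policy

### 4.1 Levels

The policy keeps a stack of *levels* 0,…,j, with candidate sets X = Y₀ ⊇ … ⊇ Y_j. These are guesses, and Y_j need not contain the true optimum.

Let L_j = span(Y_j−Y_j). Level j also has a subspace U_j ⊆ ℝⁿ, an injective linear map φ_j: L_j → U_j, and a linear map y_j: ℝⁿ → U_j, with

$$w\cdot v=y_j(w)\cdot\varphi_j(v)\qquad(v\in L_j). \tag{2}$$

The *width* along a unit vector a ∈ U_j is max_{x,x'∈Y_j} a·φ_j(x−x'). The level is *round* if every width exceeds N⁻².

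For level 0, choose v₁,…,v_n ∈ X−X with maximum absolute determinant, a barycentric spanner [1]. Let U₀ = ℝⁿ, let φ₀(v) be the coordinates of v in this basis, and let y₀(w) = (w·v_i)_i. By Cramer's rule, φ₀(X−X) ⊆ [−1,1]ⁿ. This set contains the standard basis, so level 0 is round.

If |Y_j| ≥ 2, a new level is built from a unit vector a ∈ U_j by one of three steps.

- **Flat step.** If some direction has width zero, let a be one, and put t = 0.
- **Thin step.** Otherwise, if some direction has width at most N⁻², let a be one, and put t = N⁻².
- **Cap step.** Otherwise the level is round. The policy supplies a, and t = N⁻².

Let P multiply the component along a by t and fix its orthogonal complement. Define

$$Y_{j+1}=\{x\in Y_j:\ a\cdot\varphi_j(x'-x)\le N^{-2}\text{ for all }x'\in Y_j\},$$

and set U_{j+1} = PU_j and y_{j+1} = Py_j. On L_{j+1}, put φ_{j+1} = φ_j after a flat step and φ_{j+1} = P⁻¹φ_j otherwise. These definitions preserve (2). The set Y_{j+1} is nonempty, and only cap steps discard products.

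**Lemma 3** *A stack has at most 3n steps, and ‖φ_j(x−x')‖ ≤ N for every level j and all x,x' ∈ Y_j.*

### 4.2 Guards

A cap step guesses that y_j(w) points along a. Verifying this in every orthogonal direction would cost about n comparisons per level. We verify at most three inequalities, which ensure that a wrong guess remains detectable at all later levels.

For j ≥ 1 we write y_j(w) = e_j(w) + b_j(w)p_j. Here p_j is a fixed vector, while the *residual* e_j and the *scale* b_j are linear in w. After a cap step,

$$e_{j+1}=y_j-(a\cdot y_j)a,\qquad b_{j+1}=N^{-6}\,a\cdot y_j,\qquad p_{j+1}=N^4a.$$

After any other step, e_{j+1} = Pe_j, b_{j+1} = b_j and p_{j+1} = Pp_j. The first step is always a cap step. The *guards* of the step from level j are

$$b_{j+1}(w)>0\qquad\text{and, if }j\ge1,\qquad |a\cdot e_j(w)|<N\,b_j(w). \tag{3}$$

A stack is *admissible* if two conditions hold. First, all its guards hold throughout C. Second, each cap step from a level j ≥ 1 used a = dir(y_j(w₀)) for some w₀ with b_j(w₀) > 0 and ‖e_j(w₀)‖ ≤ N b_j(w₀). Write z_j = (e_j,b_j).

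**Lemma 4** *Let j be the top level of an admissible stack, and let τ be a type meeting C.*

*(a) If j ≥ 1, then z_j resolves τ, whether or not x_τ ∈ Y_j.*

*(b) If j ≥ 1 and ‖e_j(w)‖ ≤ N b_j(w) for some w ∈ τ∩C, then x_τ ∈ Y_j.*

*(c) If level j is round, |Y_j| ≥ 2 and x_τ ∈ Y_j, then y_j resolves τ.*

Part (a) is the key property. It lets us apply Lemma 2 to all types at once, including those for which some much earlier guess was wrong.

### 4.3 The policy

The policy also keeps a *shortlist* of products, initially empty. A type is *live* if it meets C and has not been retired in step 3 below. A type can hold one *mark* for each level j ≥ 1 of the stack. Its weight is ρ raised to its number of marks.

Start with level 0 and no marks. While there are live types, perform the following round, where j is the top level. A round ends immediately if its set A is empty.

1. If j = 0, let A be the set of live types. Otherwise apply Lemma 2 to the live types with Z = z_j, and let A be the resulting cluster.
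2. If j ≥ 1 and ‖e_j(w)‖ > (j+1)b_j(w) for some w ∈ C whose type is in A, then *backtrack*: remove level j, erase its marks, and end the round.
3. If Y_j is a single product, add it to the shortlist, retire the types in A, and end the round.
4. If level j is not round, choose a for a flat or thin step. If it is round, apply Lemma 2 to A with Z = y_j and replace A by the resulting cluster. Then choose w₀ ∈ C with type in A, and set a = dir(y_j(w₀)).
5. Query the guards (3). If all are confirmed, add level j+1 and give its mark to every type in A.

When no live types remain, present the shortlist as a menu and recommend the winner.

**Lemma 5** *The policy is well defined and exact. It ends after O(n log N/log k) rounds. Each round presents at most five planar menus, each of size at most 30k+3.*

Each of these menus costs O(1) queries, and the shortlist gains at most one product per round. Since log N/log k = O(1 + log(nM)/log k), Theorem 1 follows.

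## 5 Optimality and Consequences

The logarithmic factor is necessary even for binary attributes, where there are at most 2ⁿ possible answers. This follows by combining face counting, as in Yao and Rivest [19], with a construction of Bárány and Pór [2].

**Theorem 2** *For all sufficiently large n, all M ≥ 1 and all 2 ≤ k ≤ (nM)^{1/10}, some catalog in {0,…,M}ⁿ requires Ω(n log(nM)/log k) choice queries over lotteries. The bound applies to the worst-case expected number of queries of any randomized policy that never errs.*

Under the constant noise model of [18], the user answers a pairwise comparison correctly with probability α, independently across queries. Because our menus are planar, this costs only a constant factor for polynomially small failure probability.

**Corollary 1** *Fix α > 1/2, and let 0 < ζ ≤ 1/2. For every catalog in {0,…,M}ⁿ, O(n log(nM/ζ)) pairwise lottery comparisons with constant noise find the optimal product with probability at least 1−ζ. This holds for every w outside a finite union of hyperplanes, and hence under every belief with a density.*

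A *linear decision tree* accesses w only through signs of linear forms. Applying Theorem 1 to a catalog whose convex hull is a zonotope gives the following.

**Corollary 2** *Let H be a set of m nonzero vectors in {−B,…,B}ⁿ. A deterministic linear decision tree of depth O(n log(2nmB)) determines the sign of w·h for all h ∈ H, for every w ∈ ℝⁿ.*

In particular, depth O(n log n) suffices for 3SUM and for sorting the pairwise sums of two lists of n reals. Depth O(n²) suffices for subset sum, matching the lower bound of Dobkin and Lipton [7]. Each bound improves on Kane, Lovett and Moran [13] by a logarithmic factor, although their queries have a much more restricted form. Hopkins et al. [11] handle arbitrary real H, using randomization and additional logarithmic factors.

## 6 Conclusions

For linear utilities over n binary attributes, O(n log n) comparisons of lotteries are worth as much as the whole catalog, and some catalogs require that many. The bound does not depend on the prior, the configuration constraints, or the gap between the best products.

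The result has three limitations. The policy enumerates types, so it is not an efficient algorithm. Its lotteries may be very close in utility, so it gives no guarantee under logistic responses. Finally, our proof needs lotteries, and it does not settle whether nearly linearly many comparisons of actual products suffice.

## Appendix: Proofs

**Proof of Observation 1:** Since K has interior points, translating and shrinking a menu turns it into a set of lotteries without changing preferences.

Suppose first that m ≤ k. Delete every option that is not the unique best option anywhere in C. By continuity, this leaves the maximum utility of the menu unchanged on C. Ask the remaining query, and let C' be the part of C where the selected option is uniquely best among those asked. This cone is open, convex and nonempty.

The true w lies in the closure of C and weakly prefers the selected option. The open segment from w to any point of C' therefore lies in C', so w is in the closure of C'.

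If m > k, repeat this procedure, keeping the winner and adding up to k−1 new options each time. ∎

**Proof of Lemma 1:** For each nonempty proper face G of K, fix a facet containing G. Let s_G be an affine function that is nonnegative on K and vanishes there exactly on that facet. Writing s_G as a determinant formed from n affinely independent vertices of the facet, we may take its values on X to be integers between 0 and n!Mⁿ ≤ Nⁿ.

*Decomposing regret.* For generic w, let r_w(x) = max_{x'∈X} w·(x'−x). This affine function is nonnegative on K, and its zero set G₁ in K is the optimal vertex.

Subtract the largest multiple λ₁s_{G₁} that preserves nonnegativity on K. Then λ₁ > 0, and the new zero set is a strictly larger face. Repeating until the function is zero gives

$$r_w=\sum_{i=1}^{m}\lambda_i s_{G_i},\qquad \lambda_i>0,\qquad G_1\subsetneq\dots\subsetneq G_m\subsetneq K,\qquad m\le n.$$

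*Counting chains.* Fix a triangulation of K with vertices in X. Each n-simplex has volume at least 1/n!, so there are at most n!Mⁿ ≤ Nⁿ of them. The triangulation induces one on every face of K.

Given a chain (G_i), we can therefore choose simplices Δ₁ ⊂ … ⊂ Δ_m ⊂ Δ of the triangulation, with Δ_i full-dimensional in G_i and Δ full-dimensional in K. These determine the chain, since G_i = K ∩ aff Δ_i. They are in turn determined by Δ and the first index at which each of its vertices appears. So there are at most Nⁿ(n+1)^{n+1} chains.

*Rounding.* Put η = N⁻²⁶, and let Γ be the least multiple of η with e^Γ ≥ N^{n+26}. Sort the λ_i in decreasing order, breaking ties by index. Consider the natural logarithms g of the ratios of consecutive terms, and call such a gap *wide* if g ≥ Γ.

The type of w consists of its chain, the sorting permutation, and the integers ⌊min(g,Γ)/η⌋. Each integer has N^{O(1)} possible values, so there are N^{O(n)} types. The type determines G₁ = {x_τ}, and it determines which gaps are wide.

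*Accuracy.* If |Y| = 1, then (1) is trivial. Otherwise take the first index in sorted order whose function s_{G_i} does not vanish on Y. Rescale w and w' so that both have coefficient 1 at that index. Then osc_Y(w) = max_Y r_w ≥ 1.

Earlier terms vanish on Y. Up to the next wide gap, corresponding coefficients agree within a factor e^{nη} ≤ 1+2nη. Beyond that gap, both coefficients are at most e^{−Γ}. Hence on Y,

$$|r_w-r_{w'}|\le 2n\eta\,r_w+nN^ne^{-\Gamma}\le 3nN^{-26}\operatorname{osc}_Y(w).$$

The oscillation of w−w' is at most twice this bound, which gives (1). ∎

**Proof of Lemma 2:** Choose one direction q_τ = dir(Zw), with w ∈ τ∩C, for each type. Let G be a matrix with two rows and independent standard Gaussian entries, and put s = 2N⁻¹¹.

Call a type *bad* if ‖Gq_τ‖ < 1/N. Call an ordered pair of types *confused* if ‖q_τ−q_{τ'}‖ > N⁻⁷ but the angle between Gq_τ and Gq_{τ'} is at most 4s. The weight of a pair is the product of its two weights.

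*Choosing G.* A type is bad with probability at most N⁻². Now consider unit vectors q,q' at angle ψ ≥ ‖q−q'‖ > N⁻⁷. Write Gq = g and Gq' = g cos ψ + g' sin ψ, with g and g' independent standard Gaussians. Let g'_∥ and g'_⊥ be the components of g' parallel and orthogonal to g. Confusion requires ψ < π and

$$|g'_\perp|\le \tan(4s)\,\big(\|g\|\cot\psi+g'_\parallel\big)\le 8s\,\big(N^7\|g\|+|g'_\parallel|\big).$$

The variable g'_⊥ is standard normal and independent of the right side. So this event has probability at most 24sN⁷ = 48N⁻⁴.

By Markov's inequality and ρ ≥ 1/N, the following three conditions fail with probabilities at most 2/N, 1/N and 48/N², respectively:

- ‖G‖ ≤ N;
- the bad types have total weight at most ρΩ;
- the confused pairs have total weight at most ρ²Ω².

Fix G satisfying all three, and put the bad types in the remainder. Give every other type the angle of Gq_τ. For every w ∈ τ∩C, we have ‖G dir(Zw) − Gq_τ‖ ≤ N⁻¹² ≤ N⁻¹¹‖Gq_τ‖. So the angle of GZw differs from that of τ by less than s.

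*The menu.* Sweeping around the circle, choose at most 1/ρ pivot angles so that each open arc between consecutive pivots carries weight at most ρΩ. Cut the circle at distance s on both sides of every pivot, and also at three equally spaced angles. This gives at most 30k+3 sectors, each of angle less than π.

These sectors are the normal cones at the vertices of the polygon {p ∈ ℝ² : p·ν ≤ 1 for every unit cut direction ν}. Present the vectors (GZ)ᵀp, for p a vertex of this polygon. The response confines GZw to one closed sector. There are two cases.

1. Every angle in the sector is at distance at least s from every pivot. Then the surviving types that are not bad lie in one open arc between pivots. Their weight is at most ρΩ, and we add them to the remainder.

2. Every angle in the sector is within s of one pivot. Then those survivors have angles within 4s of each other. If their weight is at most ρΩ, add them to the remainder. Otherwise, by averaging, some survivor τ₀ is confused with survivors of total weight at most ρΩ. Add only these to the remainder. The others have q_τ within N⁻⁷ of q_{τ₀}, so they form a Z-cluster. ∎

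**Proof of Lemma 3:** At level 0, the vectors φ₀(x−x') have squared length at most n. After any step, their component along a has absolute value at most 1, and their other components are unchanged. So at level j the squared lengths are at most n+j. This is at most N² for j ≤ 3n+1. It remains to exclude a stack with 3n+1 steps.

Let m_j = dim L_j. Let D_j be the least m_j-dimensional volume of a parallelepiped spanned by the images under φ_j of m_j independent integer vectors in L_j, with D_j = 1 if m_j = 0. Hadamard's inequality gives

$$D_0\ge(\sqrt n M)^{-n}\ge N^{-n},\qquad D_j\le N^{m_j}.$$

A flat step leaves L_j and D_j unchanged and reduces dim U_j by one. So there are at most n flat steps.

In any other step, φ_j(L_j) = U_j, and P⁻¹ multiplies volumes in this space by N². Let c = m_j−m_{j+1}. Extend a family attaining D_{j+1} to a basis of L_j by adding c vectors from Y_j−Y_j. Under P⁻¹φ_j, each added vector has length at most N³. Therefore

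$$N^2D_j\le N^{3c}D_{j+1}.$$

If there are g such steps before level j, then N^{m_j} ≥ D_j ≥ N^{2g−3(n−m_j)−n}. Hence g ≤ 2n, and there are at most 3n steps in all. ∎

**Proof of Lemma 4:** Fix w ∈ τ∩C, and omit it as an argument where this is unambiguous. We establish three inequalities.

*Residuals persist.* We claim that for 1 ≤ i < j,

$$0<b_{i+1}\le b_i,\qquad \|e_i\|\le\|e_{i+1}\|+2Nb_i.$$

For a flat or thin step this follows from (3), since only the component of e_i along a changes.

For a cap step, ‖p_i‖ ≤ N⁴ and (3) give b_{i+1} ≤ N⁻⁶(N+N⁴)b_i ≤ b_i. Let ⊥ denote the component orthogonal to a. Admissibility provides w₀ with 0 = y_i(w₀)^⊥ = e_i(w₀)^⊥ + b_i(w₀)p_i^⊥, so ‖p_i^⊥‖ ≤ N. The claim now follows from (3) and

$$e_i=e_{i+1}-b_i\,p_i^\perp+(a\cdot e_i)a.$$

Summing over fewer than N steps gives

$$\|e_i\|\le\|e_j\|+2N^2b_i\qquad(1\le i\le j). \tag{4}$$

*Discarding the optimum creates a large residual.* Suppose x_τ ∈ Y_i \ Y_{i+1}. The step from level i is then a cap step, and some x' ∈ Y_i has a·φ_i(x'−x_τ) > N⁻². By (3), a·y_i > 0. Optimality of x_τ, together with (2) and Lemma 3, gives

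$$0\ge y_i\cdot\varphi_i(x'-x_\tau)>N^{-2}\,a\cdot y_i-N\|e_{i+1}\|.$$

Since a·y_i = N⁶b_{i+1}, this means

$$\|e_{i+1}\|>N^3b_{i+1}. \tag{5}$$

*Types are accurate at round levels.* Suppose level i is round, |Y_i| ≥ 2 and x_τ ∈ Y_i. Roundness and Lemma 3 give N⁻²‖y_i(v)‖ ≤ osc_{Y_i}(v) ≤ N‖y_i(v)‖ for all v ∈ ℝⁿ. Since w has a unique optimum, y_i(w) ≠ 0. By (1), for each w' ∈ τ there is c > 0 with

$$\|y_i(w-cw')\|\le N^{-21}\|y_i(w)\|. \tag{6}$$

Part (c) follows from (6) and the inequality ‖dir(p)−dir(q)‖ ≤ 2‖p−q‖/‖p‖.

For part (b), the hypothesis and (4) give ‖e_i‖ ≤ 3N²b_i for all 1 ≤ i ≤ j. So (5) never holds, and x_τ was never discarded.

For part (a), note that z_j ≠ 0 because b_j > 0. We find a cap step, from a level i < j with x_τ ∈ Y_i, such that ‖y_i‖ ≤ N⁷‖z_j‖.

1. If x_τ ∈ Y_j, take the last cap step. Then b_{i+1} = b_j, and (4) gives
$$\|y_i\|\le\|e_{i+1}\|+N^6b_{i+1}\le\|e_j\|+(2N^2+N^6)b_j\le N^7\|z_j\|.$$

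2. Otherwise, take the step that discards x_τ. By (4) and (5), ‖e_j‖ ≥ (1−2/N)‖e_{i+1}‖. By (5) again, ‖y_i‖ ≤ (1+N³)‖e_{i+1}‖ ≤ N⁷‖z_j‖.

In both cases the definitions show that z_j is obtained from y_i by a linear map of norm at most 1. So (6) gives ‖z_j(w−cw')‖ ≤ N⁻¹⁴‖z_j(w)‖. The directions of z_j(w) and z_j(w') differ by at most 2N⁻¹⁴ ≤ N⁻¹³. ∎

**Proof of Lemma 5:** We maintain two invariants. The stack is admissible, and every type τ holding the mark of level i satisfies

$$\|e_i(w)\|\le i\,b_i(w)\qquad\text{for all }w\in\tau\cap C. \tag{7}$$

Both persist when C shrinks or a level is removed.

*The round is well defined.* Step 1 is justified by Lemma 4(a). If j ≥ 1 and the round passes step 2, every w ∈ C with type in A satisfies ‖e_j‖ ≤ (j+1)b_j < Nb_j. By Lemma 4(b), all types in A have their optimum in Y_j. This is trivially true when j = 0. Thus step 3 retires only types whose optimum is shortlisted, and step 4 is justified by Lemma 4(c).

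Consider any w ∈ C with type in A at the start of step 5. In a flat or thin step, ‖e_{j+1}‖ ≤ ‖e_j‖ ≤ (j+1)b_{j+1}. In a cap step, dir(y_j(w)) is within 3N⁻⁷ of a. Hence a·y_j > 0 and

$$\|e_{j+1}\|\le4N^{-7}\,a\cdot y_j\le b_{j+1}.$$

In both cases w satisfies the guards, as well as (7) for level j+1. If the guards are confirmed, both invariants are therefore preserved. If one is not confirmed, no type in A remains live.

*Counting rounds.* Let Ω be the total weight of live types at the start of a round.

Suppose the round does not backtrack. The remainders from Lemma 2 have total weight at most 4ρΩ. The final set A either ceases to be live or has its weight multiplied by ρ. So the new total is at most 5ρΩ.

Suppose instead that it backtracks. The angle between z_j(w) and the positive b_j-axis is arctan(‖e_j‖/b_j). Across the cluster, this angle varies by at most 6N⁻⁷, which is less than

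$$\frac1{1+N^2}\le\arctan(j+1)-\arctan j.$$

Thus every w ∈ C with type in A has ‖e_j‖ > j b_j. By (7), no type in A holds the mark of level j. Erasing that mark affects only the remainder, whose weight grows from at most 2ρΩ to at most 2Ω. So the new total is at most 3Ω.

Each backtracking round removes a level that an earlier round added. At any time when r rounds without backtracking have been completed, we therefore have

$$\Omega\le N^{O(n)}(5\rho)^r3^r=N^{O(n)}k^{-r}.$$

By Lemma 3, each live type has weight at least ρ^{3n} ≥ N⁻³ⁿ. Hence r = O(n log N/log k), and there are at most 2r rounds. Each uses at most two menus from Lemma 2 and three pairs for the guards.

*Exactness.* At the end, every generic vector in C has a retired type, so its optimum is on the shortlist. The final winner is therefore optimal on a dense subset of the final cone. By continuity it is optimal on the closure, which contains the true w. ∎

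**Proof of Theorem 2:** A randomized policy that never errs is a distribution over exact deterministic policies. It suffices to give a distribution over users on which every such policy, with probability at least 1/2, needs the stated number of queries. Our users break ties in favor of the first listed option.

*Case M ≥ n.* Squared norms on {0,…,M}ⁿ take at most nM²+1 values. So some sphere about the origin contains at least M^{n−4} of these points. Let them form X, and draw w uniformly from X. The unique optimum for w is w itself. Within T = ⌊(n−5) ln M/ln k⌋ queries, a policy can finish for at most k^T ≤ M^{n−5} of these users. Since log(nM) ≤ 2 log M, the bound follows.

*Case M < n.* Here k ≤ n^{1/5} and log(nM) ≤ 2 log n. Bárány and Pór [2] proved that, for an absolute constant c > 0, there are n-dimensional 0/1 polytopes with at least (cn/log n)^{n/4} facets. Let X be the vertex set of one, and let w be the outer unit normal of a uniformly random facet.

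Consider a leaf of the policy at depth at most T, recommending x. The vectors consistent with its responses form a closed cone D defined by at most Tk inequalities. By exactness, D lies in the normal cone of K at x, which is pointed.

A facet normal reaching this leaf spans an extreme ray of that normal cone, and hence of D. Each extreme ray of D is determined by n−1 of its inequalities. So at most

$$k^T\binom{Tk}{n-1}$$

facet normals finish within T queries. For T = ⌊n ln n/(30 ln k)⌋, this is at most n^{(1/30+1/5+o(1))n}. Since 7/30 < 1/4, it is a vanishing fraction of the facets. ∎

**Proof of Corollary 1:** Simulate the policy with parameter k = 2nM. By Lemma 5, it presents O(n) planar menus of size O(nM), followed by a shortlist of size O(n). Exclude the finitely many hyperplanes on which two distinct options of any of its possible menus are tied.

The winner of a planar menu is determined by the position of the projection of w among the edge normals of the menu's convex hull. One linear sign test locates a half-plane, and within it the task is binary search by linear sign tests. A collinear menu needs only one test. Each test is a comparison of two lotteries.

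Feige et al. [8] show that binary search among m positions, with independent errors of constant rate below 1/2, takes O(log(m/ξ)) comparisons for failure probability ξ. Use this for the searches. Use majority votes for the single tests and for a linear scan of the shortlist. Take ξ to be a small constant times ζ/n, and stop if the simulation departs from every noiseless history. A union bound finishes the proof. ∎

**Proof of Corollary 2:** Let X be the set of subset sums of H, translated into {0,…,mB}ⁿ. If w·h ≠ 0 for all h ∈ H, exactly one subset has a sum of maximum utility, namely {h : w·h > 0}. The optimal product determines this subset: if two such vectors have the same optimal product, each one's subset is optimal for the other, so the subsets coincide. Theorem 1 with k = 2 therefore finds all the signs.

For general w, fix g with g·h ≠ 0 for all h ∈ H. Run the policy for w+tg and for w−tg, with t > 0 sufficiently small. Each query can be answered from a sign query on w and the known vector g. The two resulting signs for h disagree exactly when w·h = 0, and otherwise both equal the sign of w·h. ∎
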